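# How to Prescribe the Approximation Ratio of a CSP

Claude

*Autonomous unpublished manuscript*

**Abstract—** Raghavendra and Steurer showed that the integrality ratio of the basic semidefinite program (SDP) of any constraint satisfaction problem (CSP) is a computable number, and that efficient rounding comes arbitrarily close to it. We ask which numbers occur, and prove a converse to their computability theorem.

Call a real number *certifiable in time* $T(n)$ if lower bounds on it, accurate to $1/n$, can be certified in nondeterministic time $T(n)$. The SDP ratio of every CSP with finitely many nonnegative rational payoffs is certifiable in time $2^{O(n^8)}$. Conversely, for an absolute constant $c_1>0$, every $\alpha\in(0,1)$ certifiable in time $2^{O(n^{c_1})}$ is *exactly* the SDP ratio of a finite set of predicates, whose alphabet and arity depend on $\alpha$. Under the Unique Games Conjecture, $1/\pi$, Euler's constant and every algebraic number in $(0,1)$ are therefore approximation thresholds of CSPs.

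For the basic linear program the two bounds meet: a number in $(0,1)$ is the integrality ratio of such a CSP if and only if it is certifiable in time $n^{O(1)}$.

**Keywords—** semidefinite programming, integrality gap, rounding algorithm, constraint satisfaction problem, computable real number.

## 1. Introduction

The best approximation ratio for Max 3-Sat is $7/8$ [7], [10]. For Max Cut, semidefinite programming gives $0.878\ldots$, the minimum of a trigonometric function [6]. For Max NAE-3-Sat it gives $0.9089\ldots$, a number defined through an integral equation [4]. Each constant came from a separate analysis, and they have no evident common form.

They do have a common origin. For a CSP $\Lambda$, let
$$\rho_{\rm sdp}(\Lambda)=\inf_{\mathcal P}\frac{\mathrm{opt}(\mathcal P)}{\mathrm{sdp}(\mathcal P)}$$
be the integrality ratio of the basic SDP, the infimum being over instances of $\Lambda$. Raghavendra [17] proved that beating this ratio is NP-hard under the Unique Games Conjecture (UGC), a proof of which has recently been announced [15]. Raghavendra and Steurer [18] gave a generic rounding algorithm achieving $\rho_{\rm sdp}(\Lambda)-\varepsilon$.

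Their analysis does not reveal the number it achieves. They point to the irrational constants produced by vector geometry as one reason why SDPs are hard to round. What they prove about these constants is that they can be computed to within $\varepsilon$ in time doubly exponential in $\mathrm{poly}(1/\varepsilon)$.

One may hope that much more is true. The ratios might always be given by some kind of formula, or their digits might always be easy to compute. We show that the only general restriction on these numbers is a bound on their computational complexity, and that this bound has to be exponential.

### 1.1. Results

A CSP is a finite set of payoff functions with rational values in $[0,1]$. The CSPs that we construct consist of predicates.

**Definition.** A real $\alpha$ is *certifiable in time* $T(n)$ if some nondeterministic machine, given a positive integer $n$, runs in time $T(n)$, outputs a rational at most $\alpha$ on every branch, and outputs a rational at least $\alpha-1/n$ on some branch.

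Accuracy $1/n$ amounts to only $\log n$ digits, so even $T(n)=n^{O(1)}$ covers all the familiar computable constants.

**Theorem 1.1.** There is an absolute constant $c_1>0$ such that:

1. For every CSP $\Lambda$, the number $\rho_{\rm sdp}(\Lambda)$ is certifiable in time $2^{O(n^8)}$.
2. If $\alpha\in(0,1)$ is certifiable in time $2^{O(n^{c_1})}$, then $\alpha=\rho_{\rm sdp}(\Lambda)$ for some finite set $\Lambda$ of predicates.

The two exponents do not match, so this describes the SDP ratios up to a polynomial change in the accuracy. For the ratio $\rho_{\rm lp}(\Lambda)$ of the basic linear program (LP), we obtain an exact description. That ratio governs constant-time algorithms on bounded-degree instances [19] and the constant levels of the Sherali–Adams hierarchy [5].

**Theorem 1.2.** A number $\alpha\in(0,1)$ equals $\rho_{\rm lp}(\Lambda)$ for some CSP $\Lambda$ if and only if it is certifiable in time $n^{O(1)}$. In that case there is a finite set $\Lambda$ of predicates with $\rho_{\rm lp}(\Lambda)=\rho_{\rm sdp}(\Lambda)=\alpha$.

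Both theorems are unconditional. Combining Theorem 1.1 with [17], [18] gives the following.

**Corollary 1.3.** Assume the UGC, and let $\alpha\in(0,1)$ be certifiable in time $2^{O(n^{c_1})}$. There is a CSP that, for every $\varepsilon>0$, has a polynomial time $(\alpha-\varepsilon)$-approximation and is NP-hard to approximate within $\alpha+\varepsilon$.

Examples include all algebraic numbers in $(0,1)$, $1/\pi$, $1-1/e$, $\zeta(3)-1$, Euler's constant and Liouville's constant. At the other extreme, a single CSP can have a ratio that is provably hard to compute.

**Corollary 1.4.** There is a finite set $\Lambda$ of predicates such that no deterministic algorithm computes $\rho_{\rm sdp}(\Lambda)$ to within $1/n$ in time $2^{O(n^{c_1/4})}$.

Our alphabets and arities are large and depend on $\alpha$. We make no claim about Boolean CSPs or CSPs of arity two.

*Earlier work.* Theorem 1.1(1) is a short consequence of [18] and the minimax view of rounding used in [14], [11]. The contribution of this paper is the converse direction. We know of no earlier theorem that realizes a prescribed class of irrational numbers as ratios of fixed CSPs. The closest work in technique is that of Larrauri [12], who encodes tilings in the rounding of linear relaxations of promise CSPs and deduces undecidability. That work concerns exact satisfiability and does not control a numerical value. Our statements are modeled on the descriptions of first-order spectra by Jones and Selman [9] and of entropies of shifts of finite type by Hochman and Meyerovitch [8].

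## 2. Proof Overview

The integrality ratio is the value of a game. One player picks a rounding scheme, which is a random map from SDP vectors to labels. The other picks a constraint together with vectors for it. We design the constraints so that the best strategy of the first player is to write down the digits of $\alpha$, along with proofs that they are not too large.

*Storage.* A variable has finitely many labels, but its SDP marginals are real numbers. We regard marginals close to $(1/N,i_1/N,\ldots,i_r/N)$ as an address, and the label chosen by the scheme as the data stored there. To relate different addresses, a fixed predicate must be able to compare marginals. For this we use a weakness of the SDP: any two events of different probability can be joined by a short SDP-feasible chain of implications.

*Exactness.* A scheme may cheat slightly, and an arbitrarily small net gain would change the value. We arrange that cheating at scale $N$ costs at least $N^{-c}$ for an absolute $c$, while the digits decided at that scale are worth only $N^{-m}$ with $m$ much larger than $c$. The opponent may also cheat, by offering slightly inconsistent vectors. The intended scheme uses scale $N$ with probability only $N^{-3}$, which keeps its loss linear in the inconsistency.

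*Proofs.* The addresses of scale $N$ hold $N^r$ bits, where $r$ is as large as we like. Probabilistically checkable proofs (PCPs) make the cost of cheating independent of $r$. This suffices for Theorem 1.2.

An SDP rounding scheme has far more room, because $d$ random hyperplanes cut space into $2^d$ cells. We force the scheme to choose $d=N^{\Omega(1)}$ nearly orthogonal hyperplanes and to store an exponentially long PCP in the cells. Thus the exponential number of cells in the discretization of [18] is put to actual use.

## 3. Preliminaries

### 3.1. Constraint Satisfaction Problems and Relaxations

Write $[q]=\{0,\ldots,q-1\}$ and $x_+=\max(x,0)$. A CSP $\Lambda$ is a finite set of functions $[q]^k\to[0,1]\cap\mathbb Q$, not all zero. A *constraint* applies one of them to $k$ variables, which need not be distinct. An *instance* is a finitely supported distribution over constraints, and $\mathrm{opt}$ is the largest expected payoff of an assignment. Ratios are taken over instances of positive value.

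The basic SDP chooses a distribution $\mu_P$ over assignments to the variables of each constraint $P$, vectors $v_{i,a}$, and a unit vector $v_0$. It maximizes $\mathbb E_P\mathbb E_{x\sim\mu_P}P(x)$ subject to
$$\langle v_{i,a},v_{j,b}\rangle=\mu_P(x_i=a,\,x_j=b),\qquad \langle v_{i,a},v_0\rangle=\mu_P(x_i=a)\tag{1}$$
for all variables $i,j$ of $P$. The basic LP only requires that the marginal of each variable be the same in all its constraints. Hence $\mathrm{opt}\le\mathrm{sdp}\le\mathrm{lp}$.

### 3.2. Results That We Use

A constraint is *$\eta$-feasible* if its equations (1) hold up to an additive $\eta$.

**Fact 3.1** ([18, Section 4 and Theorem 4.6]). Fix $\Lambda$. For each $\eta>0$ there is a set $\mathcal N$ of $2^{O(\eta^{-4})}$ many $q$-tuples of vectors, computable in time $2^{O(\eta^{-4})}$, with the following properties.

- (a) In any SDP solution, the vectors of each variable can be replaced by an element of $\mathcal N$ so that all but an $\eta$ fraction of the constraints are $\eta$-feasible with their original $\mu_P$.
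- (b) If vectors and local distributions of value $v$ make every constraint of an instance $\eta$-feasible, then $\mathrm{sdp}\ge v-O(\sqrt\eta)$.

Here $\mathcal N$ is a grid in dimension $O(\eta^{-3})$. One keeps $v_0$ fixed by projecting only its orthogonal complement.

Let $U$ be the set of strings $x$ that encode, with arbitrary padding, a nondeterministic machine that accepts within $2^{|x|}$ steps. We need the following refinement of the theorem of Babai, Fortnow and Lund [2].

**Fact 3.2** (Ben-Sasson and Viola [3], applied to $U$). From $x$ one can compute in polynomial time a number $d=O(|x|)$, affine maps $q_1,\ldots,q_t:\mathbb F_2^d\to\mathbb F_2^d$, and a 3-CNF $\Phi$ with the following properties. Say that $\Pi:\mathbb F_2^d\to\{0,1\}$ is *accepted at* $z$ if $\Phi(\Pi(q_1z),\ldots,\Pi(q_tz))$ holds. If $x\in U$, some $\Pi$ is accepted at every $z$. Otherwise every $\Pi$ is accepted at no more than half of the $z$.

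**Fact 3.3** ([16]; see [1, Chapter 15]). On structures with universe $[N]$, successor, minimum and maximum, every polynomial time computable relation is defined by a semipositive Datalog program. That is, it is a relation in the least model of a fixed finite set of Horn clauses, whose bodies may also contain negated input relations.

## 4. Certifying the Ratio

*Proof of Theorem 1.1(1).* Let $\rho=\rho_{\rm sdp}(\Lambda)$, and let $1/\eta$ be a sufficiently large integer multiple of $n^2$. An *admissible triple* consists of a payoff $P\in\Lambda$, a $k$-tuple of elements of $\mathcal N$, and a distribution $\mu$ on $[q]^k$. We require that the probabilities in $\mu$ be multiples of $\eta/q^k$ and that (1) hold up to $2\eta$. There are $M=2^{O(\eta^{-4})}$ such triples.

The machine guesses a multiple $r\in[0,1]$ of $\eta$ and a list of $O(\eta^{-1}\log M)$ assignments $f:\mathcal N\to[q]$. It verifies that
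$$\mathbb E_f\,P(f)\ \ge\ r\,\mathbb E_\mu P-C\sqrt\eta\tag{2}$$
for every admissible triple. If so, it outputs $r-C'\sqrt\eta$, and otherwise $0$. The constants $C,C'$ depend only on $\Lambda$.

Suppose (2) holds. By Fact 3.1(a), every instance has $\mathrm{opt}\ge r\cdot\mathrm{sdp}-C\sqrt\eta-2\eta$. Deleting constraints that are identically zero cannot increase $\mathrm{opt}/\mathrm{sdp}$. Without such constraints, a random assignment shows that $\mathrm{sdp}=\Omega(1)$. Thus $\rho\ge r-C'\sqrt\eta$ for a suitable $C'$.

Conversely, any distribution over admissible triples is an instance with variable set $\mathcal N$. If a variable occupies two positions of a triple, then $\mu$ gives them different labels with probability $O(\eta)$, and we condition this event away. We average the local distributions of triples that describe the same constraint. Fact 3.1(b) now gives an assignment of value at least $\rho\,\mathbb E\,\mathbb E_\mu P-O(\sqrt\eta)$. By the minimax theorem and a Chernoff bound, some list satisfies (2) with $r\ge\rho-\eta$, provided $C$ is large. ∎

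*Proof of "only if" in Theorem 1.2.* Use the same argument with $\mathcal N$ a grid in the simplex of distributions on $[q]$, and with $\eta$-feasibility referring only to marginals. Part (a) of Fact 3.1 is then immediate. Part (b) holds because the marginals of $\mu_P$ can be corrected by changing each coordinate with probability $O(\eta)$. Now $|\mathcal N|$ and $M$ are $n^{O(1)}$. ∎

## 5. Prescribing the Ratio

*Rules and schemes:* Fix a separable infinite-dimensional real Hilbert space $H$ with a unit vector $v_0$. Let $A,B$ be finite sets. A *frame* is a family $X=(X_a)_{a\in A}$ of orthogonal vectors with sum $v_0$. A *scheme* is a random map $f$ from frames to $B$, specified by consistent distributions on finite sets of frames.

A *rule* is a pair $(R,W)$ with $\emptyset\ne R\subseteq A^k$ and $W:B^k\to\mathbb Q$. Its $k$ arguments are called *slots*. A *configuration* consists of frames $X^1,\ldots,X^k$ and a distribution $\mu$ on $A^k$ such that
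$$\langle X^s_a,X^{s'}_{a'}\rangle=\mu(x_s=a,\ x_{s'}=a').$$
Its *defect* is $\Delta=\mu(A^k\setminus R)$, and it is *exact* if $\Delta=0$. The *payoff* of a scheme on it is $\mathbb E\,W(f(X^1),\ldots,f(X^k))$. A scheme has *error* $\delta\ge0$ for a set of rules if its payoff is at least $-\delta$ on all their exact configurations.

**Theorem 5.1.** Let $\alpha\in(0,1)$ be certifiable in time $2^{O(n^{c_1})}$, and let $\kappa>0$. There are rules $(R_0,W_0),\ldots,(R_t,W_t)$, with $|W_0-\alpha|\le\kappa$ and $|W_i|\le\kappa$ for $i\ge1$, such that:

1. Some scheme $f^\circ$ has payoff at least $\alpha-\kappa\Delta$ on all configurations of rule $0$, and at least $-\kappa\Delta$ on all configurations of the other rules.
2. Every scheme with error $\delta$ for rules $1,\ldots,t$ has payoff at most $\alpha+\delta$ on some exact configuration of rule $0$.

If $\alpha$ is certifiable in time $n^{O(1)}$, then $f^\circ(X)$ can be taken to depend on $X$ only through the marginal $(\|X_a\|^2)_a$.

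We first deduce the main results.

*Proof of Theorem 1.1(2) and of "if" in Theorem 1.2.* Choose an integer $M_1$ and $\kappa>0$ with $\alpha+2\kappa\le1-1/M_1$ and $\kappa\le\alpha/(8M_1)$. Apply Theorem 5.1. We may assume that one of the rules $i\ge1$ has $W_i=0$. Put
$$W_i'=\frac{W_0+W_i}{1-1/M_1}\in[0,1],$$
where $W_0$ and $W_i$ use disjoint slots. Choose an integer $M_2\ge1/\alpha$ that makes every $M_2W_i'$ integral.

The alphabet is $A\times B\times Z\times\mathbb Z_{M_2}$, where $Z=\{*\}\cup(\mathbb Z_{M_1}\times\mathbb Z_{M_2})$. There is one predicate for each $i\ge1$, $s_1\in\mathbb Z_{M_1}$ and $s_2\in\mathbb Z_{M_2}$. Its arguments are a tuple $x$ filling the slots of rules $0$ and $i$, a variable whose $Z$-part we call $z$, and three variables whose last parts we call $y_1,y_2,y_3$. Arities are equalized by ignored arguments. The predicate accepts in two cases:

- (A) $z=*$, the $A$-parts of $x$ lie in $R_0\times R_i$, and $y_1+y_2+y_3=s_2$.
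- (B) $z=(z_1,z_2)$ with $z_1\ne s_1$, and $(z_2+s_2\bmod M_2)<M_2\,W_i'(B\text{-parts of }x)$.

*The ratio is at least $\alpha$.* Given an SDP solution, sum the vectors of each variable according to their $A$-parts. This gives a frame $X$, and we let the $B$-part of the variable be $f^\circ(X)$. Choose its $Z$-part $(z_1,z_2)$ independently of $f^\circ$, as follows. The coordinate $z_2$ is uniform. With probability $1/2$, so is $z_1$. Otherwise sample a $Z$-part from the marginal of the variable and use its first coordinate, or a uniform value if the sample is $*$. The other two parts are arbitrary.

Fix a constraint. Let $\beta$ be the $\mu_P$-probability of (B), and let $u$ be that of rejection. Then
$$\Pr[z_1\ne s_1]\ge\Big(1-\frac1{M_1}\Big)\Big(1+\frac\beta{2M_1}-\frac u2\Big).$$
Both configurations have defect at most $\beta+u$. So the constraint is satisfied with probability at least
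$$\Big(1+\frac\beta{2M_1}-\frac u2\Big)\big(\alpha-2\kappa(\beta+u)\big)\ \ge\ \alpha+\frac{\alpha\beta}{2M_1}-\frac{\alpha u}2-4\kappa(\beta+u)\ \ge\ \alpha(1-u).$$
This proves $\rho_{\rm sdp}\ge\alpha$. Every distribution $\mu$ occurs in some configuration, as one sees from indicator functions in $L^2(\mu)$. Hence, if $f^\circ$ uses only marginals, the same argument gives $\rho_{\rm lp}\ge\alpha$.

*The ratio is at most $\alpha$.* Fix $\varepsilon>0$. Consider pairs consisting of an exact configuration of rule $0$ and one of a rule $i\ge1$. By Theorem 5.1(2), every scheme has total payoff less than $\alpha+\varepsilon$ on some pair. The space of schemes is compact and payoffs are continuous, so finitely many pairs suffice. Let $V$ be the set of their frames. By minimax, there is a distribution over these pairs on which every map $V\to B$ has average payoff less than $\alpha+\varepsilon$.

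Take two copies of $V$ whose components orthogonal to $v_0$ lie in orthogonal subspaces. Add four variables $z,y_1,y_2,y_3$. To sample a constraint, draw a pair, place its first configuration in a random copy and its second in the other copy, and draw $s_1,s_2$ uniformly.

This instance has SDP value $1$. Set $z=*$, and give $y_1,y_2,y_3$ the vectors of independent uniform variables in a further orthogonal subspace. As the local distribution, use the product of the two given distributions and the uniform distribution on solutions of $y_1+y_2+y_3=s_2$. The last factor is pairwise independent, so (1) holds.

An assignment with $z=*$ has value at most $1/M_2\le\alpha$. The value of any other assignment is the mean of the average payoffs of its two restrictions $V\to B$, which is less than $\alpha+\varepsilon$. Therefore $\rho_{\rm lp}\le\rho_{\rm sdp}\le\alpha$. ∎

*Proof of Corollary 1.4.* We may take $c_1$ rational. Diagonalization gives a set $S$ of positive integers for which "$j\in S$" is decidable in time $2^{O(2^{c_1j})}$ but not in time $2^{O(2^{c_1j/2})}$. Theorem 1.1(2) applies to $\alpha=\sum_{j\in S}4^{-j}$, and knowing $\alpha$ to within $4^{-j-1}$ decides whether $j\in S$. ∎

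The rest of the paper proves Theorem 5.1. We write the construction in an intermediate language.

### 5.1. Programs

Fix $r$. An *address* is a pair $(N;i)$, where the *size* $N$ is a power of two and $i\in[N]^r$. A *table* holds finitely many named *global bits* at each address. It also holds finitely many named *local bits* at each pair of an address and a unit vector $\xi\in H$. Tables are random. For unit vectors, put $\mathrm{dist}(\xi,\xi')=(1-\langle\xi,\xi'\rangle)/2$.

A *test* reads a fixed number of bits at addresses $(N_s;i_s)$. Here $N_s=\nu_sN$, for prescribed $\nu_s\in\{1,2\}$ with $\nu_1=1$. The test specifies:

- a system of linear inequalities, with integer coefficients and constants, in $N$ and the indices;
- a rational payoff function of the bits, which vanishes when all of them are $0$.

If the test reads local bits, it reads some of them at a left vector $\xi$ and the others at a right vector $\xi'$. It then designates one index $i$ of its first address as the *distance index*. A *query of size $N$* consists of addresses satisfying the inequalities and, if needed, vectors with $|\mathrm{dist}(\xi,\xi')-i/N|\le2/N$.

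A *program* is a finite set of tests. We always take $r$ large enough and require unused indices to be $0$. An ignored bit can carry additional indices. Boolean combinations of inequalities are handled by splitting a test into several.

A table is *$\delta$-consistent* if every query of size $N$ has expected payoff at least $-N^2\delta$. It is *honest* if:

- (H1) Each bit at an address of size $N$ equals $1$ with probability at most $1/N$.
- (H2) Let $\Delta\ge0$. Suppose the addresses satisfy the inequalities of a test, $|\mathrm{dist}(\xi,\xi')-i/N|\le4/N$, and each left or right bit is read at its own unit vector within $2\sqrt\Delta$ of $\xi$ or $\xi'$, respectively. Then the expected payoff is at least $-\Delta$.

For tests without local bits, (H2) says that the expected payoff is nonnegative.

**Theorem 5.2 (Compilation).** For every program with an honest table $T^\circ$, there are a finite set $\mathcal R$ of rules, a scheme $f^\circ$, a constant $K$, and a map $f\mapsto T_f$ from schemes to tables, such that:

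1. The payoff of $f^\circ$ on every configuration of a rule in $\mathcal R$ is at least $-K\Delta$.
2. If $f$ has error $\delta$ for $\mathcal R$, then $T_f$ is $K\delta$-consistent.
3. Let $\psi$ be a function of the global bits at one address of size $N$, with rational values in $[-1,1]$. There is a rule $\mathrm{read}(\psi)$ with $|W|\le KN^2$, on which $f^\circ$ has payoff at least $\mathbb E\psi(T^\circ)-KN^2\Delta$. This rule has an exact configuration on which every $f$ with error $\delta$ for $\mathcal R$ has payoff at most $\mathbb E\psi(T_f)+KN^3\delta$.

If there are no local bits, $f^\circ$ uses only marginals.

We prove this in Section 6.

### 5.2. Flags

Fix $m$. A *node* is a pair $(N;w)$ with $N$ a power of two and $w\in[N]^m$. Its children are $(2N;2w+\sigma)$ for $\sigma\in\{0,1\}^m$. Let $\bar\sigma$ be the integer with binary digits $\sigma$, and define
$$\mathrm{val}(1;0)=0,\qquad \mathrm{val}(2N;2w+\sigma)=\mathrm{val}(N;w)+\bar\sigma\,(2N)^{-m}.$$
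The nodes of size $N$ correspond bijectively to the multiples of $N^{-m}$ in $[0,1)$.

**Theorem 5.3 (Verification).** There is an absolute integer $c\ge3$ such that for every $m$ there is $c_1>0$ with the following property. Let $\alpha$ be certifiable in time $2^{O(n^{c_1})}$. Then there are $N_0\ge2$ and a program with a global bit $\mathrm{Flag}$, each of whose queries reads addresses of a single size $N\ge N_0$, such that for all $N\ge N_0$:

1. If $\mathrm{val}(N;w)\le\alpha$, there is a table $T_{N,w}$ that vanishes outside size $N$, in which $\mathrm{Flag}(N;w)=1$ and all other flags are $0$. It satisfies (H2) with the lower bound $-N\Delta$ in place of $-\Delta$.
2. If $\mathrm{val}(N;w)>\alpha+N^{-m}$, every $\delta$-consistent table has $\mathbb E\,\mathrm{Flag}(N;w)=O(N^c\delta)$.

If $\alpha$ is certifiable in time $n^{O(1)}$, no local bits are needed.

We prove this in Section 7. It is essential that $c$ does not depend on $m$.

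### 5.3. Proof of Theorem 5.1

Take $m=c+6$, which determines $c_1$. To the program of Theorem 5.3 add a global bit $\mathrm{Tail}$. For nodes $v$ of size $N\ge N_0$, with children $v_\sigma$, add tests with the payoffs
$$\mathrm{Flag}(v)-\mathrm{Tail}(v),\tag{3}$$
$$\pm\Big(\mathrm{Flag}(v)-8\sum_\sigma\mathrm{Flag}(v_\sigma)\Big),\tag{4}$$
$$2^{3-m}\sum_\sigma\big(\bar\sigma\,\mathrm{Flag}(v_\sigma)+\mathrm{Tail}(v_\sigma)\big)-\mathrm{Tail}(v).\tag{5}$$

*The honest table.* Let $v_N$ be the node of size $N$ with value $\lfloor\alpha N^m\rfloor N^{-m}$. For each power of two $N\ge N_0$, let $T^\circ$ equal $T_{v_N}$ with probability $N^{-3}$. In that event, set $\mathrm{Tail}(v_N)=1$ with conditional probability $N^m(\alpha-\mathrm{val}(v_N))$. With the remaining probability, $T^\circ$ is zero.

Then (3) is nonnegative, and (4) and (5) have expectation zero. So $T^\circ$ is honest, and we apply Theorem 5.2 to it.

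*No table gains much.* Suppose $f$ has error $\delta$ for $\mathcal R$. For a node $v$ of size $N\ge N_0$, define, with expectations in $T_f$,
$$p(v)=N^3\,\mathbb E\,\mathrm{Flag}(v),\qquad g(v)=N^{3-m}\,\mathbb E\,\mathrm{Tail}(v),\qquad e(v)=g(v)-(\alpha-\mathrm{val}(v))\,p(v).$$
Call $v$ *close* if $|\alpha-\mathrm{val}(v)|\le N^{-m}$. There are at most three close nodes of each size. For a close node, (4) and (5) give
$$e(v)\le\sum_\sigma e(v_\sigma)+O(N^{5-m}\delta).$$

Now let $v$, of size $N$, be a child of a close node that is not itself close. Then $|\alpha-\mathrm{val}(v)|=O(N^{-m})$, and there are two cases.

- If $\mathrm{val}(v)<\alpha-N^{-m}$, then (3) gives $e(v)\le O(N^{5-m}\delta)$.
- If $\mathrm{val}(v)>\alpha+N^{-m}$, then Theorem 5.3(2) and (3) give $e(v)\le O(N^{c+3-m}\delta)$.

All these errors are $O(N^{-3}\delta)$. Close nodes also satisfy $|e(v)|\le2N^{3-m}$, which tends to $0$. Iterating through the close descendants of $v_N$ and summing a geometric series, we obtain
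$$e(v_N)\le O(N^{-3}\delta).\tag{6}$$

*The rules.* Fix a large power of two $N$. None of the implied constants depends on this choice. Let
$$\mathcal R'=\mathcal R\cup\{\mathrm{read}(N^{-3}-\mathrm{Flag}(v_N))\}.$$
Rule $0$ is $\mathrm{read}(\mathrm{Tail}(v_N))$, with its payoff $W$ replaced by $W_0=\mathrm{val}(v_N)+N^{3-m}W$. Then $|W_0-\alpha|=O(N^{5-m})$, and $f^\circ$ has payoff at least $\alpha-O(N^{5-m})\Delta$ on rule $0$.

If $f$ has error $\delta$ for $\mathcal R'$, then $p(v_N)\le1+O(N^6\delta)$. By (6), some exact configuration of rule $0$ has payoff at most
$$\mathrm{val}(v_N)+g(v_N)+O(N^{6-m}\delta)\le\alpha+\lambda\delta,$$
for a positive rational $\lambda=O(N^{-3})$.

Let rules $1,\ldots,t$ be those of $\mathcal R'$ with their payoffs multiplied by $\lambda$. This gives part 2 of the theorem. The scaled payoffs are $O(1/N)$ in absolute value, and $f^\circ$ loses at most $O(\Delta/N)$ on them. The remaining claims follow once $N$ is large in terms of $\kappa$. ∎

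## 6. Guards & Addresses

In this section we prove Theorem 5.2.

A label in $A$ consists of a sign, $r+2$ register bits and an event bit. A frame $X$ defines the distribution $(\|X_a\|^2)_a$ on labels. Write $y=(h,p_1,\ldots,p_r)$ and $t$ for the means of the register bits, and $b$ for the mean of the event bit. The vector $\chi(X)=\sum_a\mathrm{sign}(a)X_a$ has unit length. In a configuration, $\mathrm{dist}(\chi(X^s),\chi(X^{s'}))$ is the probability that the two signs differ.

The *code* of the address $(N;i)$ is $(1/N,i/N)\in[0,1]^{r+1}$. Fix $\eta\le1/10$, the reciprocal of an integer, small in terms of the coefficients of the tests. A frame *decodes* to an address of size $N$ if $y$ is within $2\eta/N$ of its code in the maximum norm. There is at most one such address. Define
$$G(y,t)=\inf_{(N;i)}\big(\|y-\mathrm{code}(N;i)\|_\infty+t-\eta/N\big)_+.$$

A label in $B$ consists of two bits $\mathrm{Cmp}$ and $\mathrm{Far}$, and a copy of the global and local bits. The scheme $f^\circ$ draws $T^\circ$ and a uniform $\tau\in[0,1]$. It sets $\mathrm{Cmp}=\mathbf 1[b>\tau]$ and $\mathrm{Far}=\mathbf 1[G(y,t)>\tau]$. If $X$ decodes, the other bits are those of $T^\circ$ at the decoded address and the vector $\chi(X)$. Otherwise they are $0$.

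Throughout this section, $f$ is a scheme with error $\delta$ for the rules that we put into $\mathcal R$.

### 6.1. Comparing Probabilities

The *order rule* has two slots. Its relation requires that the first event bit be at most the second, and its payoff is $-\mathrm{Cmp}\,(1-\mathrm{Cmp}')$. The payoff of $f^\circ$ is $-(b-b')_+\ge-\Delta$. We put this rule into $\mathcal R$.

An *event frame* is a frame in which all parts of the label other than the event bit take fixed default values. It is determined by the vector $bv_0+\sqrt{b(1-b)}\,w$ of its event, where $w\perp v_0$ is a unit vector.

**Lemma 6.1.** Let $X,X'$ be event frames with $b'\ge(1+\gamma)b$, where $0<\gamma\le1$. Then, under $f$,
$$\mathbb E\,\mathrm{Cmp}(X)\,(1-\mathrm{Cmp}(X'))=O(\delta/\gamma).$$

*Proof.* Two event frames form an exact configuration of the order rule when $b\le b'$ and their event vectors have inner product $b$. This holds automatically if $b=0$ or $b'=1$. Otherwise it is equivalent to $\langle w,w'\rangle=e^{-L/2}$, where
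$$L=\ln\frac{b'}{1-b'}-\ln\frac b{1-b}.$$

In our case $L\ge\gamma/2$. Divide this interval of log-odds into $n$ equal steps, where $n$ is the least even integer with $n\ge40/\gamma$. Each step requires an angle $\theta<\pi/2$ with $\cos\theta=e^{-L/2n}$. We have $\theta\ge\sin\theta\ge\sqrt{\gamma/4n}$, so $n\theta\ge\pi$.

Two steps of angle exactly $\theta$ can join any two unit vectors at angle at most $2\theta$. Hence $n$ steps join $w$ to $w'$, and $X$ is joined to $X'$ by a chain of $n$ exact configurations. A union bound finishes the proof. ∎

A *guard* is a linear inequality among the constant $1$ and the probabilities $\mu(E)$ of events $E\subseteq A^k$. We clear denominators, and let $Q$ be the sum of the absolute values of the coefficients. The *violation* is the amount by which the inequality fails, or $0$ if it holds.

**Lemma 6.2.** A rule can be extended by new slots, with a function of these slots called the *objection*, taking values in $[0,Q^2]$, so that:

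1. Under $f^\circ$, the expected objection is at least the violation minus $2Q^2\Delta$.
2. Every exact configuration of the old rule that satisfies the guard with slack $\varsigma\in(0,1]$ has an exact extension on which the expected objection under $f$ is $O(Q^3\delta/\varsigma)$.

*Proof.* Using repeated, empty and full events, write the guard as
$$S:=\sum_{e=1}^Q\mu(E_e)\ \le\ S':=\sum_{l=1}^Q\mu(E_l').$$
Add slots with event bits $s_{el}$ and $s'_{el}$. Require in the relation that $\sum_ls_{el}=\mathbf 1_{E_e}$ and $\sum_es'_{el}=\mathbf 1_{E'_l}$. The objection is $\sum_{e,l}\mathrm{Cmp}_{el}(1-\mathrm{Cmp}'_{el})$. Under $f^\circ$ its mean is $\sum_{e,l}(\mathbb Es_{el}-\mathbb Es'_{el})_+$, which gives part 1.

For part 2, split $E_e$ at random in the proportions $\mu(E_l')/S'$. Split $E_l'$ in the proportions $\mu(E_e)/S$, or arbitrarily if $S=0$. Then $\mathbb Es'_{el}\ge(1+\varsigma/Q)\,\mathbb Es_{el}$. The given frames define an isometry into $H$ from a subspace of $L^2$ of the extended distribution. Extend this isometry to the whole space to obtain event frames for the new slots, and apply Lemma 6.1. ∎

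Several guards are added one after another, and their objections are summed.

### 6.2. Recognizing Addresses

Identify $H$ with $(\mathbb Ru_0\oplus H)\otimes L^2[0,1]$, so that $v_0=u_0\otimes1$. Take an address of size $N$, and let $\xi$ be either $u_0$ or a unit vector in the summand $H$. For $\omega\in[0,1]$, let $\mathrm{reg}(\omega)$ record which coordinates of $(\mathrm{code},\,\eta/(2N^2))$ exceed $\omega$. The *standard frame* of the address and $\xi$ has event bit $0$ and vectors
$$X_{\pm,\,\mathrm{reg}}=\tfrac12(u_0\pm\xi)\otimes\mathbf 1[\mathrm{reg}(\omega)=\mathrm{reg}].$$
Any collection of standard frames using only $u_0$ and two other vectors $\xi,\xi'$ forms a configuration. Indeed, draw two unbiased signs with correlation $\langle\xi,\xi'\rangle$ and an independent uniform $\omega$.

Define $T_f$ by reading global bits from $f$ at the standard frames with $\xi=u_0$, and local bits at the other standard frames.

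For $\sigma\in\{0,1\}^r$, let $\varphi_\sigma(h,p)=(h/2,(p+\sigma)/2)$. The codes of size $2N$ are exactly the images of the codes of size $N$ under these maps. Add the following rules to $\mathcal R$.

- One slot, with the guards $\|y-(1,0,\ldots,0)\|_\infty+t\le\eta$. The payoff is the objection minus $\mathrm{Far}$.
- For each $\sigma$, two slots, with the guards $\|y'-\varphi_\sigma(y)\|_\infty+t'\le t/2$. The payoff is the objection plus $\mathrm{Far}-\mathrm{Far}'$.

In the first rule, $G(y,t)$ is at most the total violation. In the second, the triangle inequality shows that $G(y',t')$ is at most $G(y,t)/2$ plus the total violation. So $f^\circ$ has payoff at least $-O(\Delta)$ on both.

Along standard frames, the guards hold with slack $\Omega(N^{-2})$. By Lemma 6.2 and induction on the size, every standard frame of size $N$ satisfies
$$\mathbb E\,\mathrm{Far}=O(N^2\delta)\quad\text{under }f.\tag{7}$$

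### 6.3. Proof of Theorem 5.2

For each test, add to $\mathcal R$ a rule with one slot per bit read. Its relation requires that the left slots have equal signs, and likewise the right slots. It has three kinds of guards.

- For each slot, $|\nu_sh_s-h_1|\le h_1/10$.
- For each inequality $\sum a_{s,e}i_{s,e}+a'N+a''\ge0$ of the test,
$$\sum a_{s,e}\nu_sp_{s,e}+a'+(a''+\tfrac12)h_1\ge0.$$
- If there are local bits, let $p$ be the register mean of the distance index. The probability that the first left sign differs from the first right sign must be within $3h_1$ of $p$.

The payoff is that of the test, plus a large constant $K_0$ times the sum of all objections and of the bits $\mathrm{Far}$ of the original slots.

*Part 2.* The standard frames of a query of size $N$ satisfy these guards with slack $\Omega(1/N)$. By Lemma 6.2 and (7), the added terms have mean $O(N^2\delta)$. So the query has payoff at least $-O(N^2\delta)$.

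*Part 1.* Take any configuration. Let $\Gamma$ be any number larger than the sum of the violations and of the quantities $\min(1,G(y_s,t_s))$. We claim that under $f^\circ$ the payoff of the test itself is at least $-O(\Gamma)-\Delta$. By Lemma 6.2, this proves part 1 for large $K_0$.

The claim is trivial if $\Gamma\ge1$. Otherwise each $y_s$ is within $\eta/N_s+\Gamma$ of the code of some address, whose size we call $N_s$. Put $C=5/\eta$.

Suppose $h_1\le C\Gamma$. The first guards give $h_s=O(\Gamma)$ for every slot. So any slot that decodes does so to an address of size $\Omega(1/\Gamma)$. By (H1), all bits read are $0$ except with probability $O(\Gamma)$, and the claim follows.

Suppose $h_1>C\Gamma$. The first guards give $h_s\ge C\Gamma/3$. Hence $1/N_s\ge C\Gamma/5$, that is, $\Gamma\le\eta/N_s$. Each slot therefore decodes to the address chosen for it.

Sizes are powers of two, so the first guards force $N_s=\nu_sN_1$. The second guards show that the left side of each inequality of the test is at least $-1/2-O(\eta)>-1$. Being an integer, it is nonnegative. The third guard gives the tolerance $4/N_1$ in (H2). Finally, two slots on the same side satisfy $\|\chi(X^s)-\chi(X^{s'})\|^2\le4\Delta$. The claim now follows from (H2).

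*Part 3.* Use one slot, with the guards $(N/\eta)\|y-\mathrm{code}\|_\infty\le1$. They have integer coefficients and $Q=O(N)$. The payoff is $\psi$ plus twice the objection.

If the total violation is at most $1$, then $f^\circ$ reads the correct address. If it is larger, the objection pays for any loss in $\psi$. In both cases the remaining loss is $O(N^2\Delta)$. The standard frame satisfies the guards with slack $1$, so under $f$ its extension has expected objection $O(N^3\delta)$. ∎

## 7. Storing Proofs

In this section we prove Theorem 5.3. All tests include the condition $N\ge N_0$, where $N_0$ is sufficiently large.

Given a node $(N;w)$, consider the machine that runs the certifier for $\alpha$ with $n=N^m$ and accepts if the output is at least $\mathrm{val}(N;w)-N^{-m}$. Let $x(N,w)$ be its description, padded to a length exceeding the logarithm of its running time. Then
$$\mathrm{val}(N;w)\le\alpha\ \Rightarrow\ x(N,w)\in U,\qquad \mathrm{val}(N;w)>\alpha+N^{-m}\ \Rightarrow\ x(N,w)\notin U.$$
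We can take $|x|=O(N^{mc_1})$ in general, and $|x|=O(\log N)$ if the certifier runs in polynomial time.

### 7.1. Deterministic Computation

Let $\mathcal A$ be an algorithm whose input is $N$ and a tuple $u\in[N]^{m'}$ of fixed length that begins with $w$. Suppose that for large $N$ it outputs, within $N$ steps, a list of *records*, each a tuple of numbers in $[N]$. We regard the output as the set of triples (record number, position, entry).

**Lemma 7.1.** There are tests involving $\mathrm{Flag}$, global bits $\mathrm{Out}(N;u,\cdot,\cdot,\cdot)$ and auxiliary global bits, such that:

1. If $\mathrm{Flag}(N;w)$ is the only flag set, the other bits can be chosen so that these tests always pay $0$. In this choice, $\mathrm{Out}(N;u,\cdot)$ is the indicator of the output for each $u$ beginning with $w$, and all bits for other $(N,u)$ vanish.
2. In a $\delta$-consistent table, for each $u$, the probability that $\mathrm{Flag}(N;w)=1$ while $\mathrm{Out}$ misses some output triple is at most $N^{c_0}\delta$. Here $c_0\ge4$ is an absolute integer.

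*Proof.* By Fact 3.3, a single Datalog program takes the relation $\{(0,e),(1,u_1),\ldots,(m',u_{m'})\}$ on $[N]$ and defines the output of machine number $e$ after $N$ steps on $(N,u)$. This program does not depend on $e$ or $m'$.

Give each of its defined relations a global bit, with $u$ as an additional argument. Add $\mathrm{Flag}(N;w)$ to the body of each clause, and turn the clause into tests with payoff $-\mathbf 1[\text{body true, head false}]$. For fixed $e$ and $m'$, the literals involving the input, equality and successor are Boolean combinations of linear inequalities, so they can be imposed on the addresses.

The least model gives part 1. The whole least model has a derivation with $N^{O(1)}$ steps, where the exponent is absolute. A union bound over these steps gives part 2. ∎

### 7.2. Short Proofs

*Proof of Theorem 5.3 for polynomial time certifiers.* Apply Fact 3.2 to $x(N,w)$. Since $d=O(\log N)$, an element of $\mathbb F_2^d$ fits into a constant number of indices. Introduce global bits $\Pi(N;w,\cdot)$ to hold the proof.

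Let $\mathcal A(N,(w,z))$ list the clauses of $\Phi$ at $z$. Each record contains three positions of the proof and three signs. This takes time $\mathrm{polylog}\,N$. For each pattern of signs, add a test that pays $-1$ if the bits $\mathrm{Out}$ describing a complete record are all $1$ and the three proof bits falsify its clause. It pays $0$ otherwise.

If $x\in U$, a correct proof and Lemma 7.1(1) give the table $T_{N,w}$.

Now take a $\delta$-consistent table. For each $z$, the probability that $\mathrm{Flag}(N;w)=1$ and $\Pi$ is rejected at $z$ is at most $(N^{c_0}+N^3)\delta$. If $x\notin U$, averaging over $z$ gives $\mathbb E\,\mathrm{Flag}(N;w)\le4N^{c_0}\delta$. ∎

### 7.3. Long Proofs

A *cube constraint* on functions $F_1,\ldots,F_L:\mathbb F_2^d\to\{0,1\}$ consists of a direction $b\le d$ and a condition on the values of at most three of the functions at $z$ and $z+e_b$. We always require $F_b(z)=z_b$ for $b\le d$. The next lemma is proved in the appendix.

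**Lemma 7.2.** From $x$ one can compute in polynomial time a list of cube constraints with the following properties. If $x\in U$, some functions satisfy all of them at every $z$. If $x\notin U$, then for any functions, some constraint fails at a $1/\mathrm{poly}(|x|)$ fraction of the $z$.

We now move from the cube to Gaussian space, where no coordinates are given in advance. A *check* consists of a rational rate $\gamma\in(0,1/2]$, a rational bound $\beta\in[0,1/2]$, and an event determined by the values of at most four functions at two points. Its probability is taken as follows.

- On the cube, the first point is uniform, and the second is obtained by flipping each bit independently with probability $\gamma$.
- On $\mathbb R^D$, the points are standard Gaussian vectors with correlation $\cos\pi\gamma$.

The coordinate signs of such a Gaussian pair are distributed as the pair on the cube.

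**Lemma 7.3.** From $x$ one can compute in polynomial time a list of checks and a number $\varepsilon=1/\mathrm{poly}(|x|)$ such that:

1. If $x\in U$, there are functions on the cube for which every check has probability at most its bound $\beta$.
2. If $x\notin U$, then for every $D\ge d$ and every finitely supported distribution over tuples of measurable Boolean functions on $\mathbb R^D$, some check has expected probability greater than $\beta+\varepsilon$.

The proof uses the degree-one test for halfspaces of Matulef, O'Donnell, Rubinfeld and Servedio [13], and a folded version of the rotation argument of Kindler and O'Donnell [20].

*Proof.* Let $1/\gamma_2$ be a sufficiently large even integer, polynomial in $|x|$. Put $\gamma_1=\gamma_2^2$, $\gamma_0=\gamma_1^4$ and $\varepsilon=\gamma_0^2$. To the functions of Lemma 7.2 add $P_1,\ldots,P_d$, and let $P_0=0$. The checks are as follows, for all distinct $b,b'\le d$ and all $l\le L$.

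| | Rate | Event | Bound |
|---|---|---|---|
| (i) | $1/2$ | $F_b$ agrees at the two points; separately, $F_b\oplus F_{b'}$ agrees | $1/2$ |
| (ii) | $1/2-\gamma_0$ | $F_b$ differs | $1/2-\gamma_0$ |
| (iii) | $1/2$ | $P_b\ne P_{b-1}\oplus F_b$ at the first point | $0$ |
| (iv) | $\gamma_1$ | $P_d$ agrees and $F_l$ differs | $(d\gamma_1)^2$ |
| (v) | $\gamma_2$ | for a cube constraint of direction $b$: $F_b$ differs and the condition fails | $(d\gamma_2)^2$ |

For part 1, take the functions of Lemma 7.2 and $P_b=z_1\oplus\cdots\oplus z_b$. The events in (iv) and (v) then require at least two flips.

For part 2, suppose that all expected probabilities are at most $\beta+\varepsilon$. The symbol $\lesssim$ hides a polynomial in $|x|$ that does not depend on $\gamma_2$.

*Step 1: The first $d$ functions are nearly coordinates.* Regard $F_b$ as $\pm1$-valued. Let $W_b^0$ and $W_b^1$ be its Hermite weights in degrees $0$ and $1$. By (i), both $W^0_b$ and $(\mathbb E_\xi F_bF_{b'})^2$ have expectation at most $2\varepsilon$.

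The correlation in (ii) is $s=\sin\pi\gamma_0$. The noise stability of $F_b$ at this correlation is at most $W_b^0+sW_b^1+s^2$. By (ii), its expectation is at least $2\gamma_0-2\varepsilon\ge2s/\pi-2\varepsilon$. Therefore
$$\mathbb E\,(2/\pi-W_b^1)\le s+4\varepsilon/s=O(\gamma_0).$$
Choose a unit vector $\ell_b$ with $\mathbb E_\xi F_b(\xi)\langle\ell_b,\xi\rangle=\sqrt{W_b^1}$. Let $E_b$ be the set on which $F_b(\xi)\ne\mathrm{sgn}\langle\ell_b,\xi\rangle$. Since the Gaussian density is bounded,
$$\sqrt{2/\pi}-\sqrt{W_b^1}=2\,\mathbb E_\xi\big[\,|\langle\ell_b,\xi\rangle|\,\mathbf 1_{E_b}\big]=\Omega(\Pr[E_b]^2).$$
In particular, $2/\pi-W_b^1$ is nonnegative.

So are $(\mathbb E_\xi F_bF_{b'})^2$ and the probabilities in (iii)–(v). By Markov's inequality, we can fix one tuple of functions for which each of these quantities is at most a polynomial times its bound in expectation.

For this tuple, $\Pr[E_b]\lesssim\sqrt{\gamma_0}$. The halfspaces given by $\ell_b$ and $\ell_{b'}$ have correlation $\frac2\pi\arcsin\langle\ell_b,\ell_{b'}\rangle$, so also $|\langle\ell_b,\ell_{b'}\rangle|\lesssim\sqrt{\gamma_0}$. Orthonormalizing moves each $\ell_b$ by $\lesssim\sqrt{\gamma_0}=\gamma_1^2$.

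After a rotation, then, $F_1,\ldots,F_d$ are the signs of the first $d$ coordinates outside a set of measure $\lesssim\gamma_1^2$. By (iii), $P_d$ is their parity outside such a set. Call the $2^d$ regions determined by these signs *cells*. By (iv), a pair of rate $\gamma_1$ satisfies
$$\Pr[\text{same cell, and }F_l\text{ differs}]\lesssim\gamma_1^2.\tag{8}$$

*Step 2: Every function is nearly constant on cells.* Take independent standard Gaussians $\xi,\zeta$ and an independent uniformly random cell. Consider the points
$$\cos(\pi t)\,\xi+\sin(\pi t)\,\zeta,\qquad t=0,\gamma_1,2\gamma_1,\ldots,\tfrac12 .$$
Fold each of them into the chosen cell by changing signs of its first $d$ coordinates. The two folded endpoints are independent samples from that cell.

Let $k(\cdot,\cdot)$ be the density of a pair of rate $\gamma_1$. Consider one step of the path, and the event that, among the first $d$ coordinates, exactly those in $S$ change sign before folding. On this event the folded pair has density $k(x,y^S)$ at points $x,y$ of a common cell, where $y^S$ is $y$ with the coordinates in $S$ negated. The correlation is nonnegative, so $k(x,y^S)\le k(x,y)$.

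There are $d+1$ sets with $|S|\le1$, and $|S|\ge2$ has probability at most $(d\gamma_1)^2$. By (8), $F_l$ changes along one folded step with probability $\lesssim\gamma_1^2$. It therefore differs at the endpoints with probability $\lesssim\gamma_1$.

Consequently, outside a set of measure $\lesssim\gamma_1$, the function $F_l$ agrees with a function $\widehat F_l$ of the cell. We take the majority value on each cell for $l>d$, and $\widehat F_b(z)=z_b$ for $b\le d$.

*Step 3: The cube constraints nearly hold.* Replacing each $F_l$ by $\widehat F_l$ changes the probabilities in (v) by $\lesssim\gamma_1=\gamma_2^2$. If a cube constraint fails for $\widehat F$ at a fraction $\phi$ of the points, then
$$\phi\,\gamma_2(1-\gamma_2)^{d-1}\lesssim\gamma_2^2.$$
Thus $\phi\lesssim\gamma_2$ for every constraint. For small enough $\gamma_2$, this contradicts Lemma 7.2. ∎

### 7.4. Proof of Theorem 5.3

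Apply Lemma 7.3 to $x(N,w)$. Choose $c_1$, depending only on $m$, so small that the running time of that lemma, $d$, and $1/\varepsilon$ are all at most $N^{1/10}$ for large $N$.

Let $\mathcal A(N,w)$ output one record per check. The record contains the truth table of the event, the indices of its four functions, and integers $i,i'\in[N]$ with
$$\Big|\frac iN-\sin^2\frac{\pi\gamma}2\Big|\le\frac1N,\qquad \beta+\frac\varepsilon4\le\frac{i'}{N-1}\le\beta+\frac\varepsilon2.$$
Besides the bits and tests of Lemma 7.1, use local bits $F(N;w,l;\xi)$ and global bits $\mathrm{Coin}_j=\mathrm{Coin}(N;w,j)$. Add tests with the payoffs
$$-\mathrm{Coin}_0,\qquad\mathrm{Flag}(N;w)-\mathrm{Coin}_{N-1},\qquad\mathrm{Coin}_{j-1}-2\,\mathrm{Coin}_j+\mathrm{Coin}_{j+1}.\tag{9}$$
For each truth table, add a test that ranges over all possible records with that truth table. Its distance index is $i$, and its payoff is
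$$\mathrm{Coin}_{i'}-\mathbf 1[\text{all bits Out of the record are }1]\cdot\mathbf 1[\text{the event holds for }F\text{ at }\xi,\xi'].\tag{10}$$

*Part 1.* Use Lemma 7.1(1). Set $\mathrm{Coin}_j=\mathbf 1[\tau<j/(N-1)]$ for a uniform $\tau\in[0,1)$. With $F_l$ the functions of Lemma 7.3(1), put
$$F(N;w,l;\xi)=F_l\big(\mathrm{sgn}\,g_1(\xi),\ldots,\mathrm{sgn}\,g_d(\xi)\big),$$
where $g_1,\ldots,g_d$ are independent standard Gaussian linear processes on $H$.

The payoffs (9) have mean zero. The payoff (10) is nonnegative unless the record is a real one, so consider a real record in the situation of (H2).

Each sign differs between $\xi$ and $\xi'$ independently, with probability $\frac2\pi\arcsin\sqrt{\mathrm{dist}(\xi,\xi')}=\gamma\pm O(N^{-1/2})$. Moving a vector by $2\sqrt\Delta$ changes one of its signs with probability $O(d\sqrt\Delta)$. For large $N$, the mean of (10) is therefore at least
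$$\frac\varepsilon4-O\Big(\frac d{\sqrt N}\Big)-O(d\sqrt\Delta)\ \ge\ \frac\varepsilon8-O(d\sqrt\Delta)\ \ge\ -O\Big(\frac{d^2\Delta}\varepsilon\Big)\ \ge\ -N\Delta.$$

*Part 2.* Let the table be $\delta$-consistent, let $x(N,w)\notin U$, and put $p=\mathbb E\,\mathrm{Flag}(N;w)$. By (9), the sequence $\mathbb E\,\mathrm{Coin}_j$ is convex up to an error $N^2\delta$ in each second difference. Hence
$$\mathbb E\,\mathrm{Coin}_j\le\frac{pj}{N-1}+O(N^4\delta).$$
Let $\mathcal E$ be the event that the flag and the bits $\mathrm{Out}$ of all real records equal $1$. By Lemma 7.1, $\Pr[\mathcal E]\ge p-N^{c_0}\delta$. We may assume that $\Pr[\mathcal E]>0$.

Embed $\mathbb R^D$ in $H$ and fix a finite net of its unit sphere. For $\xi\in\mathbb R^D$, define $F_l(\xi)$ as the local bit at the net point nearest to $\xi/\|\xi\|$. Conditioned on $\mathcal E$, this gives a finitely supported distribution over measurable functions.

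As $D$ grows and the net becomes finer, the net points of a Gaussian pair of rate $\gamma$ form a query with probability $1-o(1)$. Take the check supplied by Lemma 7.3(2), and average (10) over the pair. We obtain
$$(p-N^{c_0}\delta)(\beta+\varepsilon)\ \le\ p\,(\beta+\varepsilon/2)+O(N^4\delta)+o(1).$$
It follows that $p=O(N^{c_0}\delta/\varepsilon)=O(N^{c_0+1}\delta)$. The theorem holds with $c=c_0+1$. ∎

## 8. Appendix

### 8.1. A PCP on the Edges of the Cube

*Proof of Lemma 7.2.* Apply Fact 3.2, and order the maps $q_1,\ldots,q_t$ by nondecreasing rank. For $i<j$, let $Z_{ij}=q_j^{-1}(\mathrm{im}\,q_i)$.

The fibers of $q_i$ have dimension at least that of the fibers of $q_j$. So, if $Z_{ij}$ is nonempty, there is an affine injection $T_{ij}:Z_{ij}\to\mathbb F_2^d$ with $q_iT_{ij}=q_j$ on $Z_{ij}$. Extend it to an affine bijection of $\mathbb F_2^d$. All of this can be computed by linear algebra.

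Introduce functions $\Pi_1,\ldots,\Pi_t$ with the following requirements.

- (a) The values $\Pi_1(z),\ldots,\Pi_t(z)$ satisfy each clause of $\Phi$.
- (b) $\Pi_i(z)=\Pi_i(z+v)$ for each $v$ in a basis of the kernel of the linear part of $q_i$.
- (c) $\Pi_j(z)=\Pi_i(T_{ij}z)$ whenever $i<j$ and $z\in Z_{ij}$.

If $x\in U$, these are satisfied by $\Pi_i=\Pi\circ q_i$.

Conversely, suppose that each requirement fails at no more than a $\phi$ fraction of the $z$. By (b), for every $v$ in the kernel, $\Pi_i(z)\ne\Pi_i(z+v)$ with probability at most $d\phi$. So there is a function $\Pi_i'$ on $\mathrm{im}\,q_i$ such that $\Pi_i=\Pi_i'\circ q_i$ outside a $d\phi$ fraction.

Define $\Pi(y)=\Pi'_i(y)$ for the least $i$ with $y\in\mathrm{im}\,q_i$, and arbitrarily if there is none. Each $T_{ij}$ is a bijection, so (c) gives $\Pi_j=\Pi\circ q_j$ outside a $t(d+1)\phi$ fraction. By (a), $\Pi$ is accepted with probability at least $1-\mathrm{poly}(|x|)\,\phi$. Hence $x\notin U$ forces $\phi\ge1/\mathrm{poly}(|x|)$.

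It remains to express (b) and (c) by cube constraints. Compute membership in $Z_{ij}$ from $F_1,\ldots,F_d$ by a circuit of fan-in two, with one new function and one constraint per gate.

By Gaussian elimination, each affine bijection $T$ that occurs is a composition $E_1\circ\cdots\circ E_s$ of $O(d^2)$ maps of the forms $z\mapsto z+e_b$ and $z\mapsto z+z_ae_b$ with $a\ne b$. Introduce functions $\Pi^{(0)}=\Pi_i$ and $\Pi^{(l)}=\Pi^{(l-1)}\circ E_l$. Each of these equations is a cube constraint on $\Pi^{(l)}$, $\Pi^{(l-1)}$ and, for the second form, $F_a$. Together they say that $\Pi^{(s)}=\Pi_i\circ T$.

Now (a), (b) and (c) each involve at most three functions at a single point. All the maps $E_l$ preserve the uniform measure, so errors add, and we lose only a polynomial factor. ∎
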